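# Robust State Compression of Markov Processes: The Cost of Approximate Low Rank in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-rank models of Markov processes are rarely exact, and recorded trajectories are rarely clean. We study the estimation of a $p$-state chain from $n$ transitions when its $\ell_1$ distance to the rank-$r$ chains and the fraction of adversarially altered observations add up to $\eta$. For $n\ge r^2p$, a polynomial-time estimator has error $O(\sqrt{rp/n}+\min\{\sqrt r\,\eta,\sqrt\eta\})$, with no logarithmic factor and no mixing or incoherence assumption. A related bound holds for every $n$. As a function of $r$ and $\eta$, the second term cannot be improved in polynomial time unless communities can be recovered below the Kesten–Stigum threshold. With unlimited computation it can be replaced by $\eta$.

## 1 Introduction

A Markov process on a large state space becomes tractable when its transition matrix has small rank. Consider an ergodic chain on $p$ states with transition matrix $P$, stationary distribution $\mu$, mixing time $\tau$ and frequency matrix $F=\mathrm{diag}(\mu)P$. Zhang and Wang [23, Theorem 1] proved that if $\mathrm{rank}(P)\le r$ and $n$ is large enough, a truncated singular value decomposition (SVD) of $n$ observed transitions gives

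$$\mathbb E\|\hat F-F\|_1\le C\sqrt{\frac{rp}{n}\cdot p\mu_{\max}\cdot\tau\log^2 n}.\tag{1}$$

Their bound on the average row error of $\hat P$ is (1) divided by $p\mu_{\min}$. They also showed that the order $\sqrt{rp/n}\wedge1$ is unavoidable.

The theorem requires the rank to be exactly small and every observation to be correct. We remove both requirements and study what their removal costs an efficient estimator.

### 1.1 Motivating Examples

- *Holding times.* The chain $P=(1-\alpha)\frac1p\mathbf 1\mathbf 1^\top+\alpha I$ is within $2\alpha$ of a rank-one chain in every row, but it has full rank. The proof of (1) permits a remainder equal to $p$ times the Frobenius norm of the spectral tail of $F$. Here that remainder is $\alpha\sqrt{p-r}$, which is uninformative for fixed $\alpha$.

- *Manipulated records.* Suppose a fraction $\varepsilon$ of a click stream is overwritten by $r$ constant runs. This puts mass about $\varepsilon/r$ on each of $r$ diagonal entries of the empirical frequency matrix. For a doubly stochastic chain $\|F\|=1/p$, so these entries dominate the spectrum once $\varepsilon\gg r/p$.

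### 1.2 Related Work

Exactly low-rank chains have since been treated by likelihood methods [24] and entrywise spectral analysis [20]. For independent samples from a rank-$r$ probability matrix, Jain and Orlitsky [13] and Chhor, Klopp and Tsybakov [6] attain $\sqrt{rp/n}$ up to logarithms, in polynomial time and with no condition on the marginals. Tang et al. [21] treat tensors. These guarantees concern exact rank.

The closest result on departures from low rank is due to Chai and Fan [5]. They allow an incoherent low-rank matrix plus $O(p)$ nonzero entries, and they analyze the global solution of a nonconvex program. Estimation without mixing assumptions is studied in [25], and stationary distributions of corrupted chains in [10]. Neither paper uses low rank.

Several of our tools come from earlier work. Grothendieck factorization was used for sparse count matrices in [14, 13], and our reweighting resembles the computation of Lewis weights [7]. The robustness of maximum likelihood over convex models appears in Baraud and Birgé [2]. Proposition 1 applies the method of Yatracos [22]. The hard instances combine moment matching, as in [9], with averages of Riesz products, as in [17]. Hopkins and Li [12] give evidence for a $\sqrt\eta$ barrier in robust mean estimation.

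### 1.3 Scope of This Paper

1. We give a polynomial-time estimator with an oracle inequality for every Markov chain under adversarial corruption (Theorem 1). For $n\ge r^2p$, the error is at most $C(\sqrt{rp/n}+\min\{\sqrt r\eta,\sqrt\eta\})$. A constant level of contamination is therefore tolerated at every rank. At $\eta=0$ the result also sharpens (1) (Corollary 1).

2. We show by a reduction that this dependence on $(r,\eta)$ is optimal among efficient estimators, assuming the Kesten–Stigum conjecture (Theorem 2). Exhaustive search achieves $C(\sqrt{rp/n}+\eta)$ (Proposition 1).

**Outline.** Section 2 gives the estimator and the results. Section 3 proves them, using the lemmas collected in Section 4.

**Notation and Preliminaries.** We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. Let $\|A\|_\square=\max_{x,y\in\{\pm1\}^p}x^\top Ay$. Positive and negative parts $A_\pm$ are entrywise, and $\sigma_k(A)$ is the $k$-th singular value. The set of stochastic matrices of rank at most $r\le p$ is $\mathcal P_r$. For a distribution $\nu$, put

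$$d_\nu(P,Q)=\sum_i\nu_i\|P_{i\cdot}-Q_{i\cdot}\|_1 .$$

The mixing time $\tau$ is the least $k\ge1$ with $\max_i\|(P^k)_{i\cdot}-\mu\|_1\le1/2$. Constants $C,c$ are positive and universal and may change from line to line.

A *weight* is a positive vector $w=(a,b)\in\mathbb R^p\times\mathbb R^p$. We set $A^w=\mathrm{diag}(a)^{-1/2}A\,\mathrm{diag}(b)^{-1/2}$. By Cauchy–Schwarz,

$$\|A\|_\square\le\tfrac12\|w\|_1\|A^w\|,\qquad \|A\|_1\le\tfrac12\|w\|_1\|A^w\|_F.\tag{2}$$

We use two forms of Grothendieck's theorem [18], whose constant is less than 2.

- **(G1)** For vectors $x_i,y_j$ of norm at most one, $\sum_{ij}A_{ij}\langle x_i,y_j\rangle\le2\|A\|_\square$.
- **(G2)** For every $A$ there is a weight $w^*=(a^*,b^*)$, consisting of two probability vectors, with $\|A^{w^*}\|\le2\|A\|_\square$.

## 2 Robust Low-Rank Estimation of Markov Chains

Let $X_0,\dots,X_n$ be a Markov chain with an arbitrary transition matrix $P$ and an arbitrary initial law. An adversary inspects the whole path and changes at most $\varepsilon n$ of its states, where $0\le\varepsilon\le1$. We observe the result $Y_0,\dots,Y_n$. Define

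$$\nu_i=\frac1n\sum_{k=0}^{n-1}1\{X_k=i\},\qquad \tilde F_{ij}=\frac1n\sum_{k=1}^n1\{Y_{k-1}=i,\,Y_k=j\},\qquad \tilde a=\tilde F\mathbf 1,\quad\tilde b=\tilde F^\top\mathbf 1.$$

Our basic loss is $d_\nu(\hat P,P)$, which is meaningful without ergodicity.

### 2.1 A Reweighted Spectral and Likelihood Method

The inputs are $\tilde F$, the rank $r$ and a confidence parameter $z\ge0$. Put

$$\gamma=\sqrt{(p+z)/n},\qquad\lambda=8C_1\gamma,$$

where $C_1$ is the universal constant of Lemma 3.

The method calls the following *reweighting scheme* twice. Suppose each weight $w$ is assigned a score $\phi(w)\ge0$ and a probability vector $\ell(w)\in\mathbb R^{2p}$. Start from $\bar w_0=(\tilde a,\tilde b)+\frac1p\mathbf 1$. For $0\le k<\lceil64p\log(132p)\rceil$, set

$$w_k=\frac{\lceil p\bar w_k\rceil}{p},\qquad \bar w_{k+1}=\Big(1-\frac1{128p}\Big)\bar w_k+\frac{\bar w_0}{128p}+\frac{\ell(w_k)}p,\tag{3}$$

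with entrywise rounding. The scheme returns the $w_k$ of smallest score.

1. *Spectral estimate.* If $2r>p$, let $L_0=\tilde F$. Otherwise let $U,V$ hold the leading $2r$ left and right singular vectors of $\tilde F^w$. Run the scheme with
$$\phi(w)=\sigma_{2r}(\tilde F^w),\qquad\ell(w)=\frac{(\mathrm{diag}\,UU^\top,\ \mathrm{diag}\,VV^\top)}{4r}.$$
At the returned weight, define $L_0$ by letting $L_0^w$ be the rank-$2r$ truncated SVD of $\tilde F^w$.

2. *Likelihood correction.* For $w=(a,b)$ put $B=ab^\top$. Let $M(w)$ maximize
$$\sum_{ij}\big\{(\tilde F_{ij}+B_{ij})\log(M_{ij}+B_{ij})-M_{ij}\big\}-\lambda\|(M-L_0)^w\|_*\tag{4}$$
over $M>-B$. The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity, so the maximizer exists and is unique. Let $U\Sigma V^\top$ be the compact SVD of $(M(w)-L_0)^w$. Run the scheme with
$$\phi(w)=\mathrm{tr}\,\Sigma,\qquad\ell(w)=\frac{(\mathrm{diag}\,U\Sigma U^\top,\ \mathrm{diag}\,V\Sigma V^\top)}{2\,\mathrm{tr}\,\Sigma},$$
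taking $\ell$ uniform if $\phi=0$. Let $\hat M$ be the maximizer at the returned weight.

3. *Trimming.* Solve the linear program
$$\min_{x,y\in[0,1]^p}\ 2\tilde a^\top x+2\tilde b^\top y+\sum_{ij}(\hat M_{ij})_+(1-x_i-y_j)_+ .\tag{5}$$
At a minimizer, set $(L_1)_{ij}=(\hat M_{ij})_+(1-x_i-y_j)_+$.

4. *Selection.* Let $\hat L=L_0$ if $\|L_0-L_1\|_1\le r^{-1/2}$, and $\hat L=L_1$ otherwise. Normalize the rows of $\hat L_+$ to obtain $\hat P$, making zero rows uniform. Put $\hat F=\mathrm{diag}(\tilde a)\hat P$.

**Remark 1** (Computation). The method uses $O(p\log p)$ SVDs and concave programs in $p^2$ variables, and one linear program. Its cost is thus polynomial uniformly in $r$. We analyze exact solutions, but inverse-polynomial accuracy suffices. The proof tolerates an $\ell_1$ error of $1/(1000p)$ in $\ell(w)$, and in Step 2 it needs no accuracy in $\ell(w)$ when $\phi(w)\le1$.

### 2.2 Optimal Recovery in Polynomial Time

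Define

$$g(\eta)=\min\Big\{\sqrt r\,\eta,\ \sqrt{(1+r\gamma)\,\eta}\Big\}.$$

**Theorem 1** (Upper Bound). *Fix any $Q\in\mathcal P_r$ and let $\eta=\varepsilon+d_\nu(P,Q)$. With probability at least $1-3e^{-(p+z)}$,*

$$d_\nu(\hat P,P)\le C\{\sqrt r\,\gamma+g(\eta)\}.\tag{6}$$

*In particular, if $z=0$ and $n\ge r^2p$, then with probability at least $1-3e^{-p}$,*

$$d_\nu(\hat P,P)\le C\Big(\sqrt{\frac{rp}n}+\min\{\sqrt r\,\eta,\sqrt\eta\}\Big).\tag{7}$$

The estimator does not use $Q$, $\varepsilon$ or $\eta$. For the losses of [23] we obtain the following.

**Corollary 1.** *Suppose $P$ is ergodic. Take $z=\log n$ and let $\bar\eta=\varepsilon+\min_{Q\in\mathcal P_r}d_\mu(P,Q)$. For every $n$ and every initial law,*

$$\mathbb E\|\hat F-F\|_1+p\mu_{\min}\cdot\mathbb E\,\frac1p\|\hat P-P\|_1\le C\Big\{\sqrt{\frac{r(p+\log n)+\tau p}{n}}+g(\bar\eta)\Big\}.$$

**Remark 2.** At $\bar\eta=0$ this implies both bounds of [23, Theorem 1]. It removes the factor $p\mu_{\max}$, the multiplicative logarithms and the sample size condition, and it replaces $r\tau$ by $r+\tau$. The order of the bound is unchanged for all $\bar\eta\le\sqrt{p/n}$.

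With unlimited computation, the dependence on $\eta$ is linear.

**Proposition 1.** *Let $\check P$ minimize*

$$\max_{\mathrm{rank}(A)\le2r}\big|\langle\tilde F-\mathrm{diag}(\tilde a)Q',\,1\{A>0\}\rangle\big|$$

*over $Q'\in\mathcal P_r$. In the setting of Theorem 1, $d_\nu(\check P,P)\le C(\sqrt r\gamma+\eta)$ with probability at least $1-2e^{-(p+z)}$.*

We next explain the gap between this bound and (7). Let $\Omega$ be a fixed finite set, and let $W$ be a symmetric positive matrix on $\Omega$ whose rows have mean one. In the block model $\mathrm{SBM}(W,d)$, each of $p$ vertices receives an independent uniform label $x_i\in\Omega$. Edges then appear independently with probabilities $dW(x_i,x_j)/p$. Put $\Lambda(W)=\|W-\mathbf 1\mathbf 1^\top\|/|\Omega|$.

An algorithm achieves *weak recovery* if it outputs a vertex set with the following property. With probability bounded away from zero as $p\to\infty$, the fractions of some two label classes that lie in the set differ by at least a positive constant. The *Kesten–Stigum conjecture* [8, 1], in the form used here, says that no polynomial-time algorithm does this when $d\Lambda(W)^2<1$. Sohn and Wein [19] prove its analogue for low-degree polynomial estimators.

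**Theorem 2** (Lower Bound). *There are universal constants $C,c$ with the following property. Fix $\beta\ge1$, an integer $r$ and $\eta>0$ in one of two cases, and define $g_0$ accordingly:*

*(a) $r\ge C\beta^2$ and $\eta\le c$, with $g_0=\min\{\sqrt r\,\eta/\beta,\sqrt\eta\}$;*

*(b) $r\ge C\log^2(2\beta)$ and $\eta\le2^{-r}$, with $g_0=\sqrt r\,\eta/\log(2\beta)$.*

*Then there are $W$ and $d\ge4r^2$ with $d\Lambda(W)^2\le1/4$ for which the following holds. Let $n=\lceil dp/4\rceil$ and $\varepsilon=0$. Suppose an estimator $\hat P$ runs in time polynomial in $p$ and satisfies*

$$d_\nu(\hat P,P)\le\beta\sqrt{rp/n}+c\,g_0\tag{8}$$

*with probability $1-o(1)$, uniformly over initial laws and over ergodic chains with*

$$\tau\le4,\qquad\min_{Q\in\mathcal P_r}\max_i\|P_{i\cdot}-Q_{i\cdot}\|_1\le\eta .$$

*Then weak recovery in $\mathrm{SBM}(W,d)$ is possible in polynomial time.*

**Remark 3.** Assume the conjecture, and take $\beta$ constant in (a). For $r\ge C$ and $\eta\le c$, the term $\min\{\sqrt r\eta,\sqrt\eta\}$ then has the smallest possible order in any efficient bound of the form (7) valid for all $n\ge r^2p$. This holds even if the running time depends arbitrarily on $r$ and $\eta$. By (b), multiplying $\sqrt{rp/n}$ by a polynomial in $r$ still leaves an approximation factor of order $\sqrt r/\log r$. A constant factor requires $\beta\ge e^{\Omega(\sqrt r)}$.

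**Remark 4** (Limitations). The reduction is unconditional, but the hardness conclusion rests on the conjecture. It concerns bounds that hold throughout $n\ge r^2p$ and does not give the best error at each separate $n$. We do not know whether the factor $1+r\gamma$ in (6) is sharp when $n\ll r^2p$. The estimator $\hat P$ need not have low rank.

## 3 Proofs of Main Results

### 3.1 Proof of Theorem 1

The loss is at most 2, so we may assume $\gamma\le1$. Put

$$\delta=\gamma+\eta,\qquad\kappa^2=(1+r\gamma)\delta,\qquad L=\mathrm{diag}(\tilde a)Q.$$

The matrix $L$ is nonnegative, has rank at most $r$, and has total mass one.

**Reduction to samples from $Q$.** We use the row-wise construction of a chain [3]. Take independent pairs $(\xi'_{ik},\xi_{ik})$, for $i\le p$ and $k\ge1$, each a maximal coupling of $P_{i\cdot}$ and $Q_{i\cdot}$. On its $k$-th departure from $i$, the chain moves to $\xi'_{ik}$. An *allocation* is a vector $N$ of nonnegative integers with sum $n$. Define

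$$Z(N)_{ij}=\frac1n\sum_{k\le N_i}\big(1\{\xi_{ik}=j\}-Q_{ij}\big).\tag{9}$$

Write $Z=Z(n\tilde a)$ and $\tilde F=L+Z+R$.

Let $m$ count the pairs used by the chain whose two coordinates differ. At a step from state $i$, a mismatch has conditional probability $q_i=\|P_{i\cdot}-Q_{i\cdot}\|_1/2$. Successive conditioning gives

$$\mathbb E\exp\Big\{m-(e-1)\sum_{k<n}q_{X_k}\Big\}\le1.$$

Hence $m/n\le d_\nu(P,Q)+\gamma^2$ with probability at least $1-e^{-(p+z)}$.

We can pass from $\tilde F$ to $L+Z$ in three moves. Undoing the corruption costs $4\varepsilon$ in $\ell_1$. Replacing $\xi'$ by $\xi$ costs $2m/n$. Changing the allocation from $n\nu$ to $n\tilde a$ costs $\|\nu-\tilde a\|_1\le2\varepsilon$. Thus

$$\|R\|_1\le6\delta.\tag{10}$$

We work on this event and on the events of Lemma 2 (with $k=1$) and Lemma 3. The rest of the proof is deterministic.

The entries of $Z$ sum to zero, so $x^\top Zy=2\langle Z,1\{xy^\top>0\}\rangle$ for sign vectors $x,y$. Therefore

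$$\|L^\top\mathbf 1-\tilde b\|_1\le\|\tilde F-L\|_\square\le C\delta.\tag{11}$$

Since $L\mathbf 1=\tilde a$, it follows that

$$\sum_{ij}L_{ij}(x_i+y_j)\le\tilde a^\top x+\tilde b^\top y+C\delta\qquad\text{for all }x,y\in[0,1]^p.\tag{12}$$

**The spectral estimate.** We show that

$$\|L_0-L\|_\square\le C\delta,\qquad\|L_0-L\|_1\le C\sqrt r\,\delta.\tag{13}$$

The matrix $L_0-L$ has rank at most $3r$, so the second bound follows from the first by (G2) and (2). If $2r>p$, the first bound is (11).

Otherwise, apply (G2) to $A=\tilde F-L$. For the resulting $w^*$, let $w=(a,b)$ be the iterate given by Lemma 1. Put $S=\mathrm{diag}(a^*/a)^{1/2}$ and $T=\mathrm{diag}(b^*/b)^{1/2}$. The lemma says that $\|SU\|_F^2+\|TV\|_F^2\le r/2$. Hence

$$\|U^\top A^wV\|_*\le\|SU\|_F\,\|A^{w^*}\|\,\|TV\|_F\le\tfrac r2\|A\|_\square.$$

The matrix $U^\top A^wV$ is a $2r\times2r$ diagonal matrix with entries at least $\phi(w)$, minus a matrix of rank at most $r$. Its nuclear norm is therefore at least $r\phi(w)$. So the smallest score is at most $\|A\|_\square/2$. Applying (2) at the returned weight gives $\|\tilde F-L_0\|_\square\le34\|A\|_\square$, which proves (13).

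**A basic inequality for the likelihood step.** From now on, let $w^*$ be the weight given by (G2) for $L-L_0$. By (13),

$$\|(L-L_0)^{w^*}\|_*\le Cr\delta.$$

Consider any iterate $w=(a,b)$ of Step 2. Write $M=M(w)$, $D=L-M$ and $E=(M-L_0)^w=U\Sigma V^\top$. Define

$$s_i=\min\{1,\sqrt{a_i/a_i^*}\},\qquad t_j=\min\{1,\sqrt{b_j/b_j^*}\}.$$

Now let $S=\mathrm{diag}(s)$, $T=\mathrm{diag}(t)$ and $H=SDT$. Because $s_i^2/a_i\le1/a_i^*$ and $t_j^2/b_j\le1/b_j^*$,

$$H^w=S(L-L_0)^wT-SET,\qquad\|S(L-L_0)^wT\|_*\le Cr\delta.\tag{14}$$

Optimality in (4) provides a subgradient $G$ of the nuclear norm at $E$. It satisfies $\|G\|\le1$, $GV=U$, $G^\top U=V$, and

$$\sum_{ij}H_{ij}\Big(\frac{\tilde F_{ij}+B_{ij}}{M_{ij}+B_{ij}}-1\Big)=\lambda\langle G,H^w\rangle.\tag{15}$$

We bound the left side from below using a bounded function. Let

$$\psi(u)=\begin{cases}u/(1-u),&u\le0,\\ u+u^2,&0\le u\le1,\\ 2,&u\ge1,\end{cases}\qquad\Psi(\theta,y)=\theta\psi(y/\theta),\quad\Psi(0,y)=0.\tag{16}$$

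Put $u_{ij}=D_{ij}/(L_{ij}+B_{ij})<1$ and $f_{ij}=s_it_j\psi(u_{ij})$. Then $|f_{ij}|\le2$, and

$$\frac{H_{ij}}{M_{ij}+B_{ij}}=s_it_j\frac{u_{ij}}{1-u_{ij}}\ge f_{ij}.$$

So the left side of (15) is at least $\Gamma+\langle\tilde F-L,f\rangle$, where

$$\Gamma=\langle L+B,f\rangle-\sum_{ij}H_{ij}=\sum_{ij}\frac{s_it_jD_{ij}^2}{L_{ij}+B_{ij}+(D_{ij})_-}\ge0.$$

Let $\rho=\|H^w\|_*$. The SVD of $H^w$ gives vectors $x_i,y_j$ with

$$\frac{H_{ij}}{a_ib_j}=\rho\langle x_i,y_j\rangle,\qquad\sum_ia_i\|x_i\|^2\le1,\qquad\sum_jb_j\|y_j\|^2\le1.$$

With $c_{ij}=B_{ij}/(L_{ij}+B_{ij})$, we have $f_{ij}=\Psi(s_it_j,\rho c_{ij}\langle x_i,y_j\rangle)$.

Replace by zero every $x_i$ and $y_j$ whose squared norm exceeds $1/\gamma$, and call the resulting matrix $f'$. The affected rows have $a$-mass at most $\gamma$, and the affected columns have $b$-mass at most $\gamma$. Since $w\ge(\tilde a,\tilde b)$, inequality (12) gives $|\langle\tilde F-L,f-f'\rangle|\le C\delta$. Lemma 3 with $N=n\tilde a$, together with (10), gives $\langle\tilde F-L,f'\rangle\ge-C_1\gamma\rho-C\delta$. Hence

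$$\Gamma\le\lambda\langle G,H^w\rangle+C_1\gamma\|H^w\|_*+C\delta.$$

Substituting (14) and $\lambda=8C_1\gamma$, we find that every iterate satisfies

$$0\le\Gamma\le C_1\gamma\{\phi(w)-8\langle G,SET\rangle\}+C\kappa^2.\tag{17}$$

**Choice of the weight.** Put

$$\omega=\mathrm{tr}\{(I-S)U\Sigma U^\top\}+\mathrm{tr}\{(I-T)V\Sigma V^\top\},$$

and expand

$$SET=E-(I-S)E-E(I-T)+(I-S)E(I-T).$$

The first three terms have total inner product $\phi(w)-\omega$ with $G$. The last has nuclear norm at most

$$\|(I-S)U\Sigma^{1/2}\|_F\,\|(I-T)V\Sigma^{1/2}\|_F\le\omega/2.$$

Thus $\langle G,SET\rangle\ge\phi(w)-3\omega/2$.

We have $1-s_i\le a_i^*/a_i$ and $1-t_j\le b_j^*/b_j$. Since $w^*$ does not depend on the iterate, Lemma 1 gives an iterate with $\omega\le\phi(w)/4$. There $\langle G,SET\rangle\ge5\phi(w)/8$, and (17) forces $\gamma\phi(w)\le C\kappa^2$.

The returned weight has no larger score. Applying (17) to it, with $|\langle G,SET\rangle|\le\phi(w)$, yields

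$$\Gamma\le C\kappa^2\qquad\text{for }M=\hat M.\tag{18}$$

**Trimming.** We claim that

$$\|L_1-L\|_1\le C\kappa.\tag{19}$$

Taking $x=\mathbf 1$, $y=0$ in (5) shows that $\|L_1\|_1\le2$. We may therefore assume $\kappa\le1$, so that $\delta\le\kappa$.

At the returned weight, let $\mathcal I=\{i:s_i^2\ge\kappa\}$ and $\mathcal J=\{j:t_j^2\ge\kappa\}$. Outside $\mathcal I$ we have $\tilde a_i\le a_i<\kappa a_i^*$. Hence $\tilde a(\mathcal I^c)\le\kappa$, and likewise $\tilde b(\mathcal J^c)\le\kappa$.

The row sums of $L+B$ are at most $135a_i$. By (11), its column sums are at most $135b_j+e_j$, where $e_j\ge0$ and $\sum_j e_j\le C\delta$. Moreover $s_i^{-2}\le1+a_i^*/a_i$, and $t_j^{-2}\le\min\{1+b_j^*/b_j,\,1/\kappa\}$ on $\mathcal J$. Consequently

$$\sum_{\mathcal I\times\mathcal J}\frac{L_{ij}+B_{ij}}{s_it_j}\le\frac12\sum_{\mathcal I\times\mathcal J}(L_{ij}+B_{ij})(s_i^{-2}+t_j^{-2})\le C.$$

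Let $h=\sum_{\mathcal I\times\mathcal J}|D_{ij}|$. On this rectangle $s_it_j\ge\kappa$, so Cauchy–Schwarz gives $h^2\le\Gamma(C+h/\kappa)$. By (18), $h\le C\kappa$.

By (12), the mass of $L$ outside the rectangle is at most $C\kappa$. Hence $\|(L-\hat M_+)_+\|_1\le C\kappa$. Evaluating (5) at the indicators of $\mathcal I^c$ and $\mathcal J^c$ shows that its optimal value is at most $1+C\kappa$.

At the minimizer $(x,y)$,

$$(L-L_1)_{ij}\le L_{ij}(x_i+y_j)+\big(L_{ij}-(\hat M_{ij})_+\big)_+ .$$

Using (12) once more,

$$\|L-L_1\|_1=2\|(L-L_1)_+\|_1+\|L_1\|_1-1\le\big(2\tilde a^\top x+2\tilde b^\top y+\|L_1\|_1\big)-1+C\kappa.$$

The term in parentheses is the optimal value of (5). This proves (19).

**Selection.** We show that $\|\hat L-L\|_1\le C\min\{\sqrt r\delta,\kappa\}$.

Suppose $\hat L=L_0$. Its error is at most both $C\sqrt r\delta$ and $C\kappa+r^{-1/2}$. If $r\delta\ge1$, then $r^{-1/2}\le\kappa$. If $r\delta<1$, then $\sqrt r\delta\le\kappa$. In both cases the claim follows.

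Suppose $\hat L=L_1$. Since $\kappa\le\sqrt\delta+\sqrt r\delta$, the bounds (13) and (19) give $r^{-1/2}\le C(\sqrt\delta+\sqrt r\delta)$. Thus $r\delta\ge c$, so $\kappa\le C\sqrt r\delta$, and the claim follows from (19).

Finally, nonzero vectors satisfy $\big\|u/\|u\|_1-v/\|v\|_1\big\|_1\le2\|u-v\|_1/\|v\|_1$. Applied to each row, this gives $d_{\tilde a}(\hat P,Q)\le2\|\hat L-L\|_1$; zero rows obey the same bound directly. Therefore

$$d_\nu(\hat P,P)\le C\min\{\sqrt r\delta,\kappa\}+4\eta.$$

The minimum is at most $2\sqrt r\gamma$ if $\eta\le\gamma$, and at most $2g(\eta)$ otherwise. Also $\eta\le\sqrt3\,g(\eta)$, because $\eta\le3$. This proves (6). □

### 3.2 Proof of Corollary 1

We may assume $\tau\le n$. The standard bound $\max_i\|(P^k)_{i\cdot}-\mu\|_1\le2\cdot2^{-\lfloor k/\tau\rfloor}$ holds [15, Section 4.5]. Write $e_i$ for the basis vectors. For $l\ge k$, conditioning on $X_k$ gives

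$$|\mathbb E\langle e_{X_k}-\mu,\,e_{X_l}-\mu\rangle|\le2\cdot2^{-\lfloor(l-k)/\tau\rfloor}.$$

Summing these two bounds yields

$$\|\mathbb E\nu-\mu\|_1\le4\tau/n,\qquad\mathbb E\|\nu-\mu\|_1\le\big(p\,\mathbb E\|\nu-\mu\|_2^2\big)^{1/2}\le\sqrt{8p\tau/n}.$$

Apply Theorem 1 with the $Q$ attaining $\bar\eta$. The function $g$ is increasing, concave and $\sqrt r$-Lipschitz, so

$$\mathbb Eg(\eta)\le g(\bar\eta)+8\sqrt r\,\tau/n\le g(\bar\eta)+8\sqrt{p\tau/n}.$$

The exceptional event contributes at most $6/n$. The corollary now follows from

$$\mu_{\min}\|\hat P-P\|_1\le d_\mu(\hat P,P)\le d_\nu(\hat P,P)+2\|\nu-\mu\|_1$$

and $\|\hat F-F\|_1\le d_\mu(\hat P,P)+\|\nu-\mu\|_1+2\varepsilon$. □

### 3.3 Proof of Proposition 1

Assume $\gamma\le1$. By (10) and Lemma 2 with $k=2r$, the criterion at $Q$ is at most $C(\sqrt r\gamma+\eta)$. The same then holds at $\check P$. The matrix $A=\check P-Q$ has rank at most $2r$ and zero row sums, so

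$$d_{\tilde a}(\check P,Q)=2\langle\mathrm{diag}(\tilde a)A,\,1\{A>0\}\rangle\le C(\sqrt r\gamma+\eta).$$

Passing to $d_\nu(\check P,P)$ adds at most $4\eta$. □

### 3.4 Proof of Theorem 2

The idea is to cancel the nontrivial spectrum of a low-rank kernel with a perturbation of small $\ell_1$ norm. Auxiliary notation is local to this section.

**A family of kernels.** Let $s$ be a power of two. Let $H$ be the Kronecker product of the $s\times s$ Sylvester–Hadamard matrix with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It is a symmetric sign matrix of rank $s$ with zero row sums, and $\|H\|/(2s)=s^{-1/2}$.

On $\Omega=\{1,\dots,2s\}^m$, define $H_l(x,y)=H(x^l,y^l)$ and $H_A(x,y)=\prod_{l\in A}H_l(x,y)$. By their tensor structure, the matrices $H_A/|\Omega|$ have mutually orthogonal ranges and norms $s^{-|A|/2}$. For fixed $x$ and uniform $y$, the $H_l(x,y)$ are independent uniform signs.

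Let $\chi$ be a signed measure on $[-1,1]$ with total variation at most $\alpha$. Write $\chi_j$ for its moments, and suppose $\chi_1=1$. With $\vartheta=\eta/(3\alpha)$ and entrywise operations, put

$$W_0=1-\vartheta\sum_{l=1}^mH_l,$$

$$W=W_0+\vartheta\int\Big\{\prod_{l=1}^m(1+uH_l)-1\Big\}\chi(du)=1+\vartheta\sum_{|A|\ge2}\chi_{|A|}H_A.$$

Both kernels have row means one, and $\mathrm{rank}(W_0)\le ms+1$. Each product in the integral is nonnegative with mean one over $y$. Khintchine's inequality gives $\mathbb E_y|\sum_lH_l|\ge\sqrt{m/2}$. Thus, if $m\ge32\alpha^2$, then for every $x$,

$$\mathbb E_y|W-W_0|\le2\eta/3,\qquad\mathbb E_y|W-1|\ge\Delta:=\vartheta\sqrt{m/8}.\tag{20}$$

We take $m=\lfloor(r-2)/s\rfloor$. In each case we arrange that $W,W_0\ge1/2$, and that some $\bar\Lambda\ge\Lambda(W)$ satisfies

$$4r\bar\Lambda\le1,\qquad4\beta\sqrt r\,\bar\Lambda\le\Delta/100,\qquad\Delta\ge c'g_0,\tag{21}$$

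where $c'>0$ is universal.

*Case (a).* Let $\chi$ be the unit mass at $1$, and let $\alpha=1$. Let $s$ be the least power of two that is at least $\max\{(1600\beta)^2,4r\eta\}$. For suitable $C,c$ we have $s\le r/64$, so $m\ge32$ and $ms\ge r/2$. Both kernels are at least $1-\vartheta(m+1)\ge5/6$.

Take $\bar\Lambda=\vartheta/s$. Then $4r\bar\Lambda\le1/3$ and $4\beta\sqrt r\bar\Lambda\le16\beta\Delta/\sqrt s$. Finally, $m\ge r/(2s)$ is at least a constant times $\min\{r/\beta^2,1/\eta\}$. This gives (21).

*Case (b).* Let $s=1$. Choose an integer $k\le C\log(2\beta)$, $k\ge1$, with $1600\beta k2^{-k}\le1$. Bernstein's polynomial inequality gives $|q'(0)|\le2k\max_{|u|\le1/2}|q(u)|$ for polynomials $q$ of degree at most $k$. By Hahn–Banach, there is a measure $\chi$ on $[-1/2,1/2]$, of total variation at most $\alpha=2k$, with $\int q\,d\chi=q'(0)$ for all such $q$.

Then $\chi_1=1$, $\chi_2=\dots=\chi_k=0$, and $|\chi_j|\le k2^{-k}$ for $j>k$. The assumption on $r$ gives $m\ge32\alpha^2$. Both kernels differ from one by at most $\vartheta\{m+\alpha(3/2)^m\}\le1/4$. The choice $\bar\Lambda=\vartheta k2^{-k}$ satisfies (21).

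In both cases, set $d=1/(4\bar\Lambda^2)$. Then $d\ge4r^2$, $d\Lambda(W)^2\le1/4$ and $\sqrt{p/n}\le4\bar\Lambda$. For $c\le c'/100$, the right side of (8) is at most $\Delta/50$.

**The chain.** Split the vertices into fixed halves $V_1,V_2$, with sizes differing by at most one. Condition on the labels. We may assume that each label has frequency $1/|\Omega|+o(1)$ in each half. Put $\omega_{ij}=dW(x_i,x_j)/p$ on $V_1\times V_2$. Let $\pi$ be the distribution on $V_1$ proportional to the row sums of $\omega$.

For $i\in V_1$, let $P_{i\cdot}$ be the distribution on $V_2$ proportional to $W(x_i,x_j)$. For $i\in V_2$, let $P_{i\cdot}=\bar\pi$, the equal mixture of $\pi$ and the uniform law on $V_2$. The chain is ergodic. Every row of $P^2$ dominates $\bar\pi/2$, so $\tau\le4$.

Define $Q$ by replacing $W$ with $W_0$ in the rows of $V_1$. Then $\mathrm{rank}(Q)\le ms+2\le r$. By (20), $\max_i\|P_{i\cdot}-Q_{i\cdot}\|_1\le\eta$ for large $p$. So (8) applies to $P$.

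**From a graph to a trajectory.** List the edges between $V_1$ and $V_2$ in random order as $(i_1,j_1),(i_2,j_2),\dots$, and form the sequence $i_1,j_1,i_2,j_2,\dots$. After each $j_l$, insert $k\ge0$ independent uniform states of $V_2$, where $k$ has probability $2^{-k-1}$. Run the estimator on the first $n+1$ states. At most $n/2+1$ edges are needed.

Suppose first that the edges have independent $\mathrm{Poisson}(\omega_{ij})$ multiplicities. There are $(1+o(1))n$ of them with high probability. Given their number, they are independent draws from the law proportional to $\omega$. The sequence is therefore within $o(1)$ in total variation of a $P$-trajectory started from $\pi$. Also $\nu(V_1)\to1/3$ in probability. Hence, with probability $1-o(1)$,

$$d_\nu(\hat P,P)\le\Delta/50,\qquad\nu(V_1)\ge1/4.\tag{22}$$

The Poisson graph is simple with probability

$$\prod_{ij} e^{-\omega_{ij}}(1+\omega_{ij})\ge\exp\Big(-\tfrac12\sum_{ij}\omega_{ij}^2\Big),$$

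which is bounded away from zero. Conditioned on being simple, it has independent edges with probabilities $\omega_{ij}/(1+\omega_{ij})$. The squared Hellinger distance between this law and that of the block model's edges between $V_1$ and $V_2$ is $O(\sum\omega_{ij}^3)=O(1/p)$. So (22) also holds with probability $1-o(1)$ when the input is drawn from $\mathrm{SBM}(W,d)$.

**Recovery.** Draw $i$ from $\nu$ conditioned on $V_1$, and output $\mathcal S=\{j\in V_2:\hat P_{ij}>2/p\}$. On the event (22), Markov's inequality gives $\|\hat P_{i\cdot}-P_{i\cdot}\|_1\le\Delta/6$ with probability at least $1/2$.

Let $f_y$ be the fraction of the label-$y$ vertices of $V_2$ that lie in $\mathcal S$, and let $K(y)=W(x_i,y)-1$. For $j\in V_2$ we have $P_{ij}=(2/p)\{1+K(x_j)+o(1)\}$. By (20), $\mathbb E_yK_+=\mathbb E_yK_-\ge\Delta/2$. Therefore

$$\|\hat P_{i\cdot}-P_{i\cdot}\|_1+o(1)\ge\mathbb E_y\{K_+(y)(1-f_y)+K_-(y)f_y\}\ge\frac\Delta2\Big(1-\max_yf_y+\min_yf_y\Big).$$

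It follows that $\max_y f_y-\min_y f_y\ge1/2$ for large $p$. The fractions of two full label classes lying in $\mathcal S$ then differ by at least $1/5$, which is weak recovery. □

## 4 Technical Lemmas

Let $\mathcal W$ be the set of weights whose entries are positive multiples of $1/p$ and sum to at most 134. Then $|\mathcal W|\le2^{134p}$. The first lemma compares the iterates with an unknown weight.

**Lemma 1** (Reweighting). *Every iterate of (3) satisfies $w_k\in\mathcal W$ and $w_k\ge\bar w_0$. For every weight $w^*$ with $\|w^*\|_1=2$, some iterate $w$ satisfies*

$$\sum_{i=1}^{2p}\ell_i(w)\,\frac{w_i^*}{w_i}\le\frac18.$$

*Proof of Lemma 1.* By induction, $\bar w_k\ge\bar w_0$ and $\|\bar w_k\|_1\le132$. Rounding adds at most 2 to the sum, which gives the first claim.

The potential $\Phi_k=\sum_iw_i^*\log\bar w_{k,i}$ lies in $[-2\log p,\,2\log132]$. We have

$$\bar w_{k+1}\ge\Big(1-\frac1{128p}\Big)\Big(\bar w_k+\frac{\ell(w_k)}p\Big),\qquad\frac{\ell_i(w_k)}{p\bar w_{k,i}}\le1.$$

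Using $\log(1+u)\ge u/2$ on $[0,1]$ and $\bar w_k\le w_k$,

$$\Phi_{k+1}-\Phi_k\ge-\frac1{32p}+\frac1{2p}\sum_i\ell_i(w_k)\frac{w_i^*}{w_{k,i}}.$$

If the second claim failed, every increment would exceed $1/(32p)$. The total increase would then exceed $2\log(132p)$, which is impossible. □

The remaining lemmas concern $Z(N)$ from (9) and assume $\gamma\le1$. They hold simultaneously for all allocations, which is why no mixing condition is needed. Symmetrization, Lévy's inequality, the bounded differences inequality and the entropy bound for VC classes are used in their standard forms [4].

**Lemma 2** (Low-Rank Sign Patterns). *Fix $k\ge1$. With probability at least $1-e^{-(p+z)}$, all allocations $N$ and all matrices $A$ of rank at most $k$ satisfy*

$$|\langle Z(N),1\{A>0\}\rangle|\le C\sqrt k\,\gamma.$$

*Proof of Lemma 2.* Put $h_i=\lceil pN_i/n\rceil$ and $m_i=\lfloor nh_i/p\rfloor$. Then $N_i\le m_i$ and $\sum_i m_i\le2n$. Since $\sum_i h_i\le2p$, there are at most $\binom{3p}p\le8^p$ possible vectors $m$.

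Fix $m$. The points $(i,l,\xi_{il})$ with $l\le m_i$ are independent. The quantity $n\langle Z(N),1\{A>0\}\rangle$ is their centered count in the set $\{(i,l,j):l\le N_i,\ A_{ij}>0\}$.

Factor $A$ through $\mathbb R^k$ and encode $i,j$ by basis vectors. These sets are then defined by two polynomial inequalities of bounded degree, with $(2k+1)p$ real parameters. Such a class has VC dimension at most a constant times the number of parameters [11]. The expected supremum of the absolute centered count is therefore at most $C\sqrt{kpn}$.

Changing one point changes the supremum by at most one. So the supremum exceeds its mean by $C\sqrt{n(p+z)}$ with probability at most $8^{-p}e^{-(p+z)}$. A union bound over $m$ finishes the proof. □

For $w=(a,b)$, let $\mathcal B_w$ be the set of matrices $\Delta_{ij}=\langle x_i,y_j\rangle$ with

$$\sum_ia_i\|x_i\|^2\le1,\qquad\sum_jb_j\|y_j\|^2\le1,\qquad\|x_i\|^2,\ \|y_j\|^2\le1/\gamma.$$

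**Lemma 3** (Concentration of the Bounded Score). *There is a universal constant $C_1$ such that the following holds with probability at least $1-e^{-(p+z)}$. For all $w=(a,b)\in\mathcal W$, allocations $N\le na$, vectors $s,t\in[0,1]^p$, numbers $\rho\ge0$ and matrices $\Delta\in\mathcal B_w$,*

$$-\sum_{ij}Z(N)_{ij}\,\Psi(s_it_j,\rho c_{ij}\Delta_{ij})\le C_1\gamma(1+\rho),\qquad c_{ij}=\frac{a_ib_j}{N_iQ_{ij}/n+a_ib_j}.$$

*Proof of Lemma 3.* Fix $w$ and $\rho\ge1$. Put $m_i=\lfloor na_i\rfloor$, so that $\sum_i m_i\le134n$. Let $\Xi$ be $n$ times the supremum of the left side over $N,s,t,\Delta$. Since $\Psi(\theta,0)=0$, this is the supremum of a centered empirical process in the variables $\xi_{ik}$, $k\le m_i$. Up to sign, its summands are

$$\Psi\big(s_it_j,\ \rho\,1\{k\le N_i\}\,c_{ij}\Delta_{ij}\big)\qquad\text{at }j=\xi_{ik}.$$

*Contraction.* From (16), $|\psi|\le2$, $|\psi'|\le3$ and $|u\psi'(u)|\le3$ almost everywhere. Hence $\Psi$ is 6-Lipschitz on $[0,1]\times\mathbb R$.

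Maurer's inequality [16] states that, for a $K$-Lipschitz function $h$ on $\mathbb R^2$, independent uniform signs, and any set of sequences $(v_k)$ in $\mathbb R^2$,

$$\mathbb E\sup_v\sum_k\epsilon_kh(v_k)\le\sqrt2K\,\mathbb E\sup_v\sum_k(\epsilon_kv_{k,1}+\epsilon_k'v_{k,2}).$$

Together with symmetrization, it gives

$$\mathbb E\,\Xi\le C\,\mathbb E\sup_{s,t}\sum_i\sum_{k\le m_i}\epsilon_{ik}s_it_{\xi_{ik}}+C\rho\,\mathbb E\sup_{N,\Delta}\sum_i\sum_{k\le N_i}\epsilon_{ik}c_{i\xi_{ik}}\Delta_{i\xi_{ik}}.\tag{23}$$

The first supremum is attained at one of $4^p$ vertices, so its expectation is at most $C\sqrt{np}\le Cn\gamma$. We show that the second expectation is also at most $Cn\gamma$.

*Reduction to a finite class.* Only pairs with $Q_{ij}>0$ occur. For these, put $n_{ij}=na_ib_j/Q_{ij}$. Let $\zeta\ge0$ be an independent random variable with $\mathbb P(\zeta\ge u)=1/(1+u)$. Then

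$$c_{ij}=\mathbb P(N_i\le\zeta n_{ij}),\qquad\mathbb E\sqrt{1+\zeta}=2.$$

By Jensen's inequality, it suffices to fix $\zeta$, replace $c_{ij}$ by $1\{N_i\le\zeta n_{ij}\}$, and prove the bound $C\sqrt{1+\zeta}\,n\gamma$.

Let $\mathcal U$ be the set of $u\in\mathbb R^p$ with

$$pa_iu_i^2\in\mathbb Z,\qquad\sum_ia_iu_i^2\le2,\qquad u_i^2\le2/\gamma.$$

Define $\mathcal V$ in the same way from $b$. Each set has at most $16^p$ elements.

Rounding $pa_i\|x_i\|^2$ up to an integer gives $u\in\mathcal U$ with $u_i\ge\|x_i\|$; here we use $a_i\ge1/p$ and $\gamma\le1$. The same holds for the $y_j$. By (G1), every matrix $A$ therefore satisfies

$$\sup_{\Delta\in\mathcal B_w}\langle A,\Delta\rangle\le2\max_{u\in\mathcal U,\,v\in\mathcal V}u^\top Av .$$

*The maximum over allocations.* Fix $u,v$. Put $T_{ik}=\zeta n_{i\xi_{ik}}$ and $g_{ik}=u_iv_{\xi_{ik}}1\{k\le T_{ik}\}$. The supremum over $N$ is at most $\sum_iO_i$, where the variables

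$$O_i=\max_{l\le m_i}\Big|\sum_{k\le m_i}\epsilon_{ik}u_iv_{\xi_{ik}}1\{k\le l\le T_{ik}\}\Big|=\max_{l\le m_i}\Big|\sum_{k\le m_i}\epsilon_{ik}g_{ik}\big(1\{k\le l\}-1\{T_{ik}<l\}\big)\Big|$$

are independent. Given the $\xi$'s, the last sum is a difference of two partial sums. One is ordered by $k$ and the other by $T_{ik}$. Lévy's inequality and Cauchy–Schwarz give

$$\mathbb E_\epsilon\,e^{hO_i}\le4\exp\Big(2h^2\sum_kg_{ik}^2\Big)\qquad\text{for }h>0.$$

We have $|g_{ik}|\le2/\gamma$ and

$$\mathbb E\sum_kg_{ik}^2\le u_i^2\sum_{j:\,Q_{ij}>0}Q_{ij}v_j^2\,\zeta n_{ij}\le2\zeta na_iu_i^2.$$

Take $h=\gamma/(4\sqrt{1+\zeta})$, so that $2h^2g_{ik}^2\le1/2$. By independence and the bound $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\exp\Big(h\sum_iO_i\Big)\le4^p\exp(16h^2\zeta n)\le4^pe^{n\gamma^2}.$$

Hence

$$\mathbb E\max_{u,v}\sum_iO_i\le h^{-1}(p\log1024+n\gamma^2)\le C\sqrt{1+\zeta}\,n\gamma.$$

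Returning to (23), we obtain $\mathbb E\,\Xi\le C\rho n\gamma$.

*Uniformity.* Changing one $\xi_{ik}$ changes $\Xi$ by at most 4. By bounded differences, for a large enough $C$,

$$\mathbb P(\Xi>C\rho n\gamma)\le\exp\{-100\rho^2(p+z)\}.$$

Summed over $w\in\mathcal W$ and $\rho\in\{1,2,4,\dots\}$, these probabilities total at most $e^{-(p+z)}$. The set $\mathcal B_w$ is closed under multiplication by numbers in $[0,1]$. Any $\rho\ge0$ can therefore be rounded up to this grid, which proves the lemma. □
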